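# Guaranteed Welfare in Maximin Preference Aggregation with Indifference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $l$ agents reports at least $m$ consistent pairwise examples, each a strict preference or an indifference. We ask what proportion of its examples can be promised to the least satisfied agent, and whether that promise can be kept efficiently. With three or more agents, no proportion above $1/3$ can be promised. We show that a ranking preference formula with two formulas, of length linear in the input, always comes within
$$O\big((l^2/m)\log^2(2+m/l^2)+\sqrt{l/m}\,\log^2(lm)\big)$$
of $1/3$. For $l$ above an absolute constant this is optimal among all total preorders: up to a constant factor when $l^2\le m\le l^3$, and up to logarithmic factors when $l$ is fixed. A polynomial time algorithm comes within $O((l^5/m)^{1/3})$ of $1/3$. No polynomial time algorithm always comes within $\mathrm{poly}(l)\,m^{-1/3-\eta}$, for any constant $\eta>0$, unless the shortest independent vectors problem on lattices has a randomized polynomial time approximation within a polynomial factor.

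## 1 INTRODUCTION

The employees of a small firm need a common ranking of laptop configurations. There are too many configurations to list, so each employee answers questions about pairs, saying that one is better or that the two are equally good. The manager will choose a ranking that treats the least satisfied employee as well as possible. Before reading the answers, what can the manager promise?

This form of aggregation was proposed by Huelsman and Truszczyński [6]. They prove that deciding whether a target can be met is NP-complete, and they use simulated annealing to look for a good ranking preference formula. We ask which targets can *always* be met, and whether those targets are easy to reach.

Three employees may give three different answers to every question, so no promise can exceed one third. Placing the alternatives on three levels at random satisfies each example with probability one third, but this does not settle the matter. An employee who compares one favorite with many rivals gets nothing when the favorite lands on the bottom level. With many employees this is likely to happen to someone.

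Call the amount by which the least satisfied agent falls short of one third the *deficit*. For $l$ agents with at least $m$ examples each, we prove the following.

- For $l$ above an absolute constant, the worst-case deficit tends to zero exactly when $m/l^2\to\infty$. For $l^2\le m\le l^3$ it is $\Theta\big((l^2/m)\log^2(2+m/l^2)\big)$, and for fixed $l$ it is $m^{-1/2}$ up to logarithmic factors. Three levels suffice to attain these bounds (Propositions 3 and 6).
- If factors polynomial in $l$ are ignored, deficit $m^{-1/3}$ is attainable in polynomial time. Under a standard worst-case assumption on lattices, the exponent $1/3$ cannot be raised (Propositions 7 and 8).

Under that assumption, then, there are compromises that exist on every instance but that no polynomial time search can always find.

The next section fixes notation. The third section proves the guarantee and the fourth proves the lower bounds. The fifth section treats computation. The last two sections discuss related works and open questions.

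## 2 BACKGROUND

An *example* is a statement $u\succ v$ or $u\approx v$ about two distinct alternatives of a combinatorial domain. A set of examples is *consistent* if some total preorder satisfies all of them. An *$(l,m)$-instance* consists of at most $l$ consistent sets $E_i$, one per agent, where $m_i=|E_i|\ge m$ and no set mentions the same pair twice. The sizes $m_i$ may differ. By copying an agent we may assume that there are exactly $l$ sets. We write $V$ for the set of alternatives that occur in the examples. The domain is not fixed in advance, so any finite $V$ can be encoded with $\lceil\log|V|\rceil$ binary attributes.

As in [6], $s(O,E)$ is the proportion of $E$ satisfied by a total preorder $O$, and the egalitarian welfare is $s_w(O)=\min_i s(O,E_i)$. The *deficit* of $O$ is $1/3-s_w(O)$. We call $O$ *$\delta$-fair* if its deficit is at most $\delta$.

**Problem 1.** *Determine $\Delta(l,m)$, the least $\delta$ such that every $(l,m)$-instance has a $\delta$-fair total preorder.*

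**Problem 2.** *Determine for which $\delta$ such a preorder can be found in polynomial time.*

A *ranking preference formula* (RPF) is a tuple of propositional formulas. It ranks an alternative by the first formula that the alternative satisfies, and ranks it last if there is none. A *level assignment* is a vector $x\in\{-1,0,1\}^V$, with higher levels preferred. It is represented by the RPF $(\varphi_1,\varphi_2)$ in which $\varphi_1$ and $\varphi_2$ are the disjunctions of the alternatives on levels $1$ and $0$. This RPF has length linear in the input. Our positive results produce such RPFs. Our negative results hold for all total preorders.

Throughout, $l,m\ge3$, logarithms are binary, and $\|\cdot\|$ is the Euclidean norm. We set
$$\lambda=\log(2+m/l^2),\qquad L=\log(lm).$$

We use two tail bounds. Let $\xi$ have independent coordinates in $[-1,1]$ with mean zero. For every vector $a$, every matrix $F$ with Frobenius norm $\|F\|_{\rm F}$, and every $t>0$,
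$$\Pr\big[|\langle a,\xi\rangle|>t\|a\|\big]\le2e^{-t^2/2},\qquad \Pr\big[\|F\xi\|>t\|F\|_{\rm F}\big]\le3e^{-t^2/4}.\tag{1}$$
The first is Hoeffding's inequality. Integrating it gives $\mathbb E\exp(\langle a,\xi\rangle^2/(4\|a\|^2))\le3$. Convexity, applied over the rows of $F$, gives $\mathbb E\exp(\|F\xi\|^2/(4\|F\|_{\rm F}^2))\le3$. Markov's inequality then gives the second.

Our hardness result concerns the *shortest independent vectors problem* (SIVP). Given a lattice of dimension $p$, it asks for $p$ linearly independent lattice vectors, the longest of which is as short as possible. It is a standard assumption in cryptography that SIVP cannot be approximated within any polynomial factor in randomized polynomial time. We use the following published reduction.

**Proposition 1** ([4, Proposition 5.7], refining [10]). *Let $n$, $\beta$ and a prime $q$ be polynomially bounded in $p$, with $q\ge\beta\cdot\omega(\sqrt{p\log p})$. Suppose that a randomized polynomial time algorithm, given a uniformly random $G\in\mathbb Z_q^{p\times n}$, finds with non-negligible probability a nonzero $e\in\mathbb Z^n$ with $Ge\equiv0\pmod q$ and $\|e\|\le\beta$. Then SIVP can be approximated in the worst case within a factor $\beta\cdot\tilde O(\sqrt p)$ in randomized polynomial time.*

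## 3 EXISTENCE

We first write satisfaction as a polynomial. For a level assignment $x$, let $z(x)$ be the vector with $z_v=2/3$ if $x_v=0$ and $z_v=-1/3$ otherwise. Checking the nine cases gives
$$[x_u=x_v]=\tfrac13+\tfrac12x_ux_v+\tfrac32z_uz_v,$$
$$[x_u>x_v]=\tfrac13+\tfrac13(x_u-x_v)-\tfrac14x_ux_v-\tfrac34z_uz_v+\tfrac14(x_uz_v-z_ux_v).$$
Averaging over $E_i$, the proportion of $E_i$ satisfied by $x$ is $1/3+f_i(x,z(x))$, where
$$f_i(x,z)=\langle r_i,x\rangle+x^{\top}A_ix+z^{\top}B_iz+z^{\top}C_ix$$
and $A_i,B_i$ are symmetric.

Each of the three matrices has zero diagonal and at most $2m_i$ nonzero entries, each of absolute value at most $1/m_i$. So the absolute values of its entries sum to at most $2$, and its Frobenius norm is at most $\sqrt{2/m}$. Let $w_i(v)$ be the proportion of the examples in $E_i$ that mention $v$. Then $|r_i(v)|\le w_i(v)$ and $\sum_vw_i(v)=2$.

A random assignment makes the quadratic terms small, but not the linear term. The next proposition lets us cancel the linear term while keeping the others under control.

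**Proposition 2.** *Let $Y\subseteq V$ have size $n\ge10l$, and let $c_1,\dots,c_l\in\mathbb R^V$ satisfy $\|c_i\|_1\le8$. There is a $d\in\{-1,0,1\}^V$, supported on $Y$ and with at least $n/10$ nonzero entries, such that for all $i$,*
$$|\langle c_i,d\rangle|\le16\cdot2^{-n/(10l)}+8/m,\qquad |d^{\top}A_id|=O\big(L\sqrt{l/m}\big),\qquad\|C_id\|=O\big(\sqrt{L/m}\big).$$

*Proof.* Consider the $2^n$ sign vectors $s$ that are $\pm1$ on $Y$ and zero elsewhere. For a uniformly random one, $\mathbb E(s^{\top}A_is)^2\le2\|A_i\|_{\rm F}^2\le4/m$. By Chebyshev's inequality, (1) and a union bound, at least half of the sign vectors satisfy, for all $i$,
$$|s^{\top}A_is|=O\big(\sqrt{l/m}\big),\qquad\|A_is\|,\ \|C_is\|=O\big(\sqrt{L/m}\big).\tag{2}$$

Let $q=\min\{\lfloor2^{n/(10l)}\rfloor,m\}$ and cut $[-8,8]$ into $q$ equal intervals. Classify the vectors satisfying (2) by the intervals that contain $\langle c_1,s\rangle,\dots,\langle c_l,s\rangle$. Some class $S$ contains at least a fraction $q^{-l}/2$ of all sign vectors. Fix $s\in S$.

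By (1), the fraction of sign vectors $s'$ that differ from $s$ in fewer than $n/10$ places is at most
$$2e^{-0.32n}<2^{-n/10}/4\le q^{-l}/4.$$
For a suitable $t=O(\sqrt{lL})$, the fraction with $|\langle A_is,s'\rangle|>t\|A_is\|$ for some $i$ is at most
$$2le^{-t^2/2}<m^{-l}/4\le q^{-l}/4.$$
Hence some $s'\in S$ is of neither kind.

Put $d=(s-s')/2$. It has at least $n/10$ nonzero entries, and $|\langle c_i,d\rangle|\le8/q$, which gives the first bound. The other two follow from (2), the choice of $s'$, and the identity
$$4d^{\top}A_id=s^{\top}A_is+s'^{\top}A_is'-2\langle A_is,s'\rangle.\qquad\square$$

**Proposition 3.** *Every $(l,m)$-instance has an RPF with two formulas whose deficit is*
$$O\big(l^2\lambda^2/m+L^2\sqrt{l/m}\big).$$

*Proof.* (Random start) Let $U$ be the set of $v$ with $w_i(v)>1/m$ for some $i$. Then $|U|\le2lm$. Choose a level assignment $\tilde x$ uniformly at random and put $z^0=z(\tilde x)$. Let $x^0$ agree with $\tilde x$ outside $U$ and be zero on $U$.

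For each $v$, the random variables $1,\tilde x_v,z^0_v$ are orthogonal. By independence, the distinct monomials of $f_i(x^0,z^0)$ are orthogonal too. Since $\sum_{v\notin U}r_i(v)^2\le2/m$, we get $\mathbb Ef_i(x^0,z^0)^2=O(1/m)$. By Chebyshev's inequality and (1), we can fix $\tilde x$ so that for all $i$,
$$|f_i(x^0,z^0)|=O\big(\sqrt{l/m}\big),\qquad\|B_iz^0\|,\ \|C_ix^0\|=O\big(\sqrt{L/m}\big).$$

(Rounds) Start with $x=x^0$ and $Y=\{v\in U:\tilde x_v\ne0\}$, and let $h=10l\lambda$. While $|Y|>h$, apply Proposition 2 with
$$c_i=r_i+2A_ix+C_i^{\top}z^0,$$
add $d$ to $x$, and remove the support of $d$ from $Y$. The proposition applies because $\|c_i\|_1\le2+4+2$. At all times $x$ is a level assignment that vanishes on $Y$, and $z(x)=z^0+\mathbf 1_Y$.

A round changes $f_i(x,z^0)$ by $\langle c_i,d\rangle+d^{\top}A_id$. There are $O(L)$ rounds. Numbering them backwards from $j=0$, round $j$ starts with $|Y|\ge h(10/9)^j\ge h+jl$. The terms $2^{-|Y|/(10l)}$ therefore sum to $O(2^{-\lambda})=O(l^2/m)$. At the end,
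$$|f_i(x,z^0)|=O\big(l^2/m+L^2\sqrt{l/m}\big),\qquad\|C_ix\|=O\big(L^{3/2}/\sqrt m\big).$$

(Leftover) The at most $h$ alternatives still in $Y$ stay on the middle level. We have
$$f_i(x,z(x))-f_i(x,z^0)=\langle\mathbf 1_Y,\,2B_iz^0+C_ix\rangle+\mathbf 1_Y^{\top}B_i\mathbf 1_Y.$$
By the Cauchy–Schwarz inequality the first term is $O(L^{3/2}\sqrt{h/m})$. This is $O(L^2\sqrt{l/m})$ because $h=O(lL)$. The second term has absolute value at most $h^2/m=100\,l^2\lambda^2/m$. $\square$

## 4 LOWER BOUNDS

The proof above leaves up to $10l\lambda$ alternatives tied on the middle level, and it pays for the examples among them. We now show that this cost is unavoidable, however many levels are allowed.

Let $F$ be an acyclic set of ordered pairs. The *triple on $F$* consists of three agents. For every $(u,v)\in F$, the first reports $u\succ v$, the second $u\approx v$, and the third $v\succ u$. All three sets are consistent. In a $\delta$-fair preorder, each of the three outcomes occurs on a proportion of $F$ between $1/3-\delta$ and $1/3+2\delta$.

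An *anchor* $(a,R)$, where $a\notin R$ and $|R|\ge m$, consists of the triple on $\{a\}\times R$ and a fourth agent who is indifferent between every two members of $R$.

**Proposition 4.** *Let $\delta\le1/12$ and let $O$ be $\delta$-fair for an anchor $(a,R)$. Then $O$ has indifference classes $K_+\succ K_0\succ K_-$, with $a\in K_0$, such that each contains at most $(1/3+2\delta)|R|$ members of $R$, and together they contain all but at most $12\delta|R|$ members of $R$.*

*Proof.* Let $R^+,R^0,R^-$ be the parts of $R$ above, tied with, and below $a$. Their proportions $\pi_+,\pi_0,\pi_-$ lie in $[1/4,\,1/3+2\delta]$. Let $K_\sigma$ be a class containing the most members of $R^\sigma$, and say that it contains a proportion $\pi_\sigma-u_\sigma$ of $R$.

Because of the fourth agent, two independent uniform members of $R$ are tied with probability at least $1/3-\delta$. This probability is at most
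$$\sum_\sigma\pi_\sigma(\pi_\sigma-u_\sigma)\le\tfrac13+2\delta-\tfrac14\sum_\sigma u_\sigma.$$
Hence $\sum_\sigma u_\sigma\le12\delta$. $\square$

An alternative has only seven possible positions relative to these three classes. We use them as the values of an integer variable.

**Proposition 5.** *Let $W$ be a $p\times k$ matrix with entries in $\{0,\dots,Q\}$ and at most $\rho$ nonzero entries per row, where $k\ge2$ and $Q\ge1$. In time polynomial in $p,k,Q,m$ one can construct a $(3p+3\lfloor\log Q\rfloor+8,\ m)$-instance with the following property. If $\delta\le\frac1{40}\min\{1,k^2/m\}$, then any $\delta$-fair total preorder yields, in polynomial time, a nonzero $y\in\{-3,\dots,3\}^k$ with*
$$\|Wy\|_\infty\le171\,\delta\rho Q.$$

*Proof.* (Construction) Take alternatives $a,v_1,\dots,v_k$ and disjoint sets $R_s$ of $2^sm$ further alternatives, for $0\le s\le\lfloor\log Q\rfloor$. Their union $R$ has size at most $2Qm$. Let $X_{ij}$ be the union of the sets $R_s$ selected by the binary digits of $W_{ij}$, so that $|X_{ij}|=W_{ij}m$. The agents are:

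1. the anchor $(a,R)$, and the triple on $\{a\}\times R_s$ for each $s$;
2. for each nonzero row $i$, the triple on $F_i=\bigcup_j\{v_j\}\times X_{ij}$;
3. one agent who reports $a\succ b$ for all $b\in R_0$, and $v_j\succ v_{j'}$ for all $j<j'$.

Every example set is consistent and has size at least $m$.

Given a $\delta$-fair preorder, take $R^\sigma$ and $K_\sigma$ from the proof of Proposition 4. Let $\operatorname{cmp}(u,v)$ be $1$, $0$ or $-1$ according as $u$ is above, tied with, or below $v$. Define
$$y_j=\operatorname{cmp}(v_j,K_+)+\operatorname{cmp}(v_j,K_0)+\operatorname{cmp}(v_j,K_-).$$

(The vector is nonzero) We have $y_j=0$ only if $v_j\in K_0$. Suppose that $y=0$, and let $P=\binom k2\ge k^2/4$. All the $v_j$ are tied, so at most $(1/3+2\delta)m$ of the last agent's $m+P$ examples are satisfied. Fairness then requires
$$P/3\le3\delta m+\delta P\le13P/40,$$
which is false.

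(The rows are small) The triples on $\{a\}\times R_s$ ensure that $|X_{ij}\cap R^\sigma|$ is within $2\delta Qm$ of $W_{ij}m/3$. At most $24\delta Qm$ members of $R$ lie outside the three classes, and every other member of $R^\sigma$ lies in $K_\sigma$. Therefore
$$\Big|\sum_{b\in X_{ij}}\operatorname{cmp}(v_j,b)-\frac m3W_{ij}y_j\Big|\le(3\cdot2+2\cdot24)\,\delta Qm=54\,\delta Qm.$$
By the triple on $F_i$, the sum of $\operatorname{cmp}$ over $F_i$ has absolute value at most $3\delta|F_i|\le3\delta\rho Qm$. Summing over the nonzero entries of row $i$ gives $\frac m3|(Wy)_i|\le57\,\delta\rho Qm$. $\square$

**Proposition 6.** *There is an absolute constant $l_0$ such that for all $l\ge l_0$ and $m\ge3$,*
$$\Delta(l,m)=\Omega\big(\min\{1,\,l^2\lambda^2/m\}+m^{-1/2}\big).$$

*Proof.* (First term) If $m>l^5$, the first term is $O(m^{-1/2})$, so we may assume $m\le l^5$. Put
$$p=\lfloor l/4\rfloor,\qquad t=\max\{1,\lfloor\lambda/5\rfloor\},\qquad k=pt=\Omega(l\lambda).$$
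Let each row of $W$ have the entries $1,4,\dots,4^{t-1}$ in its own $t$ columns and zeros elsewhere. Successive reduction modulo $4$ shows that $Wy=0$ has no nonzero solution in $\{-3,\dots,3\}^k$.

Apply Proposition 5 with $\rho=t$ and $Q=4^{t-1}$. Since $t=O(\log l)$, the instance has at most $l$ agents once $l\ge l_0$. Let $\delta=10^{-3}\min\{1,k^2/m\}$. If $t=1$, then $\delta\rho Q\le10^{-3}$. If $t>1$, then $m\ge l^2$ and $t^34^t\le32^t\le2^\lambda$, so
$$\delta\rho Q\le10^{-3}\,l^22^\lambda/m\le3\cdot10^{-3}.$$
In both cases a $\delta$-fair preorder would give a nonzero $y$ with $\|Wy\|_\infty<1$, and hence $Wy=0$. So no such preorder exists.

(Second term) Let $b=\lceil2\sqrt m\rceil$ and $\delta=1/(100b)$. Take an anchor $(a,R)$ and three disjoint sets $X_1,X_2,X_3$ of $b$ new alternatives each, with union $X$. Add one agent who is indifferent on all pairs in $X\times R$. Add the triple on $X_j\times X_{j'}$ for each $j<j'$. For each $j$, add the triple on all pairs within $X_j$, oriented by a linear order. This gives 23 agents, each with at least $m$ examples.

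Suppose that a $\delta$-fair preorder exists. By Proposition 4, every member of $X$ is tied with at most a proportion $1/3+2\delta$ of $R$. A member outside $K_+\cup K_0\cup K_-$ is tied with at most a proportion $12\delta$. If there were such a member, the agent on $X\times R$ would receive at most
$$\Big(1-\frac1{3b}\Big)\Big(\frac13+2\delta\Big)+\frac{4\delta}b\le\frac13+6\delta-\frac1{9b}<\frac13-\delta.$$
So $X$ lies within the three classes.

Let $P_j\in\mathbb R^3$ be the distribution of $X_j$ over these classes, and put $g_j=P_j-(\frac13,\frac13,\frac13)$. Then $\langle P_j,P_{j'}\rangle=\frac13+\langle g_j,g_{j'}\rangle$. For $j\ne j'$, the left side is the proportion of ties in $X_j\times X_{j'}$, so $|\langle g_j,g_{j'}\rangle|\le2\delta$. The triple within $X_j$ gives $\|P_j\|^2\ge\frac1b+(1-\frac1b)(\frac13-\delta)$, so
$$\|g_j\|^2\ge\frac2{3b}-\delta>4\delta.$$
The Gram matrix of $g_1,g_2,g_3$ is thus strictly diagonally dominant, and so nonsingular. But all three vectors lie in the plane of vectors with coordinate sum zero. This contradiction gives $\Delta(l,m)\ge1/(300\sqrt m)$. $\square$

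For $m\le l^3$ the second term in Proposition 3 is absorbed by the first. Indeed, $L^2\sqrt{lm}=O(l^2)$ when $m\le l^{5/2}$. When $l^{5/2}\le m\le l^3$, we have $L=O(\lambda)$ and $\sqrt{lm}\le l^2$. Since a deficit never exceeds $1/3$,
$$\Delta(l,m)=\Theta\Big(\min\Big\{1,\ \frac{l^2}m\log^2\Big(2+\frac m{l^2}\Big)\Big\}\Big)\qquad\text{for }l\ge l_0\text{ and }m\le l^3.$$
For $l\ge l_0$, the two propositions also show that $\Delta(l,m)\to0$ exactly when $m/l^2\to\infty$. For fixed $l\ge l_0$, they place $\Delta(l,m)$ between constant multiples of $m^{-1/2}$ and $m^{-1/2}\log^2m$.

## 5 COMPLEXITY

The pigeonhole step in Proposition 2 is not efficient. Replacing it by linear algebra gives an algorithm with a weaker guarantee.

**Proposition 7.** *Given an $(l,m)$-instance, an RPF with two formulas and deficit $O\big((l^5/m)^{1/3}\big)$ can be computed in deterministic polynomial time.*

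*Proof.* We may assume $m>l^5$, as otherwise any RPF will do. We maintain a probability distribution on the three levels for each alternative. Let $g_i$ be the expected proportion of $E_i$ satisfied when the levels are drawn independently.

(Start) Let $\theta=(l/m)^{1/3}$, and let $H$ be the set of $v$ with $w_i(v)>\theta$ for some $i$. Then $|H|\le2l/\theta$. Fix the members of $H$ on the middle level and give all other alternatives the uniform distribution. An example with at most one alternative in $H$ is satisfied with probability exactly $1/3$. Hence
$$g_i\ge1/3-|H|^2/m\ge1/3-4l\theta.$$

(Steps) Call an alternative *undecided* if its distribution is not a point mass. Suppose that $n>l$ alternatives are undecided. Give each example of $E_i$ weight $1/m_i$, so that the total weight is $l$. Starting from the set of undecided alternatives, repeatedly delete a member of largest weighted degree within the current set. A deletion from a set of size $j$ leaves at most a fraction $(j-2)/j$ of the weight inside it. We reach a set $S$ of size $l+1$ with inside weight at most
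$$l\cdot\frac{(l+1)l}{n(n-1)}=O(l^3/n^2).$$

For each $v\in S$, choose two levels of positive probability and consider moving mass $t_v$ from one to the other. The change in $g_i$ is a linear form in $t$, plus one term in $t_ut_v$ for each example of $E_i$ inside $S$. Each such term has a coefficient of absolute value at most $2/m_i$.

Choose a nonzero $t$ on which all $l$ linear forms vanish, and scale it until a positive probability first reaches zero. Then $|t_v|\le1$ for all $v$. Each agent has at most $\binom{l+1}2$ examples inside $S$, so each $g_i$ changes by
$$O\big(\min\{l^2/m,\ l^3/n^2\}\big).$$

Let $P$ be the sum, over all alternatives, of the support size minus one. Every step lowers $P$, and $P\le2n$. There are thus at most $2|V|$ steps. Splitting the sum at $P=\sqrt{lm}$, their total effect on $g_i$ is
$$O\Big(\sum_{P\ge1}\min\{l^2/m,\ l^3/P^2\}\Big)=O\big((l^5/m)^{1/2}\big).$$

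To keep the numbers short, we keep all probabilities multiples of $1/N$, where $N=3m|V|$, by rounding each $t_v$ to a nearest such multiple. The probabilities stay nonnegative, and the one that reached zero stays zero. Rounding changes $g_i$ by at most $\sum_vw_i(v)/N=2/N$ per step, and so by $O(1/m)$ in all.

(Finish) When at most $l$ alternatives are undecided, fix their levels arbitrarily. None of them is in $H$, so $g_i$ changes by at most $l\theta$. The deficit is $O\big(l\theta+(l^5/m)^{1/2}\big)=O\big((l^5/m)^{1/3}\big)$. $\square$

We now show that the gap between the exponents $1/2$ and $1/3$ is inherent, assuming that SIVP is hard. Consider instances with $l\le m^\gamma$ and the target deficit $m^{-1/3-\eta}$. If $\gamma+2\eta<1/3$ and $m$ is large, Proposition 3 says that the target can always be met. The search problem is then total, so it is not NP-hard unless NP = coNP [9]. It is nevertheless at least as hard as approximating SIVP within some polynomial factor.

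**Proposition 8.** *Fix $\eta,\gamma>0$. Suppose that a randomized polynomial time algorithm, on every $(l,m)$-instance with $l\le m^\gamma$ and $m$ sufficiently large, returns with probability at least $1/2$ a total preorder on $V$ of deficit at most $m^{-1/3-\eta}$. Then SIVP can be approximated in the worst case within a polynomial factor in randomized polynomial time.*

*Proof.* Fix an integer $c\ge\max\{1/\eta,1/\gamma\}$. For large $p$, set $k=p^c$ and $m=k^3$, choose a prime $q\in[kp^2,2kp^2]$, and put $\beta=q/p$ and $n=k+p$. These parameters meet the conditions of Proposition 1.

Write a uniformly random $G\in\mathbb Z_q^{p\times n}$ as $(G_1\mid G_2)$, with $G_2$ square. With probability at least $1-1/(q-1)$, the matrix $G_2$ is invertible. In that case let $W=G_2^{-1}G_1$, with entries represented in $\{0,\dots,q-1\}$.

Build the instance of Proposition 5 with $Q=q$ and $\rho=k$. It has size polynomial in $p$, and its number of agents is $3p+O(\log p)\le p^3\le m^\gamma$. Run the algorithm on it. With probability at least $1/2$ we obtain a $\delta$-fair preorder, where
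$$\delta=k^{-1-3\eta}\le\frac1{kp^3}\le\frac1{40k}=\frac1{40}\min\{1,k^2/m\}.$$
Proposition 5 gives a nonzero $y\in\{-3,\dots,3\}^k$ with $\|Wy\|_\infty\le171q/p^3$.

The integer vector $e=(y,-Wy)$ is nonzero, and $Ge=G_1y-G_2Wy\equiv0\pmod q$. For large $p$,
$$\|e\|\le3\sqrt k+171\,q\,p^{-5/2}\le\beta.$$
The procedure succeeds with probability at least $1/3$, and Proposition 1 completes the proof. $\square$

In particular, suppose that a polynomial time algorithm always achieved deficit $O(l^{b}m^{-1/3-\eta})$ for some constants $b,\eta>0$. With $\gamma=\eta/(4b)$, it would satisfy the hypothesis of Proposition 8 for $\eta/2$. So if SIVP is hard to approximate within polynomial factors, the exponent of $m$ in Proposition 7 cannot be improved at the price of any polynomial in $l$.

## 6 RELATED WORKS

The model, the welfare function and the conversion of a preorder into an RPF are from Huelsman and Truszczyński [6]. Their reduction asks whether one example per agent can be satisfied. Proposition 8 gives a different kind of hardness, which persists when a solution is known to exist. Guarantees for individual voters are also studied in proportional rank aggregation, for instance by Lederer [8]. There the inputs are complete strict rankings and a voter is promised a share proportional to its weight. Our share does not shrink with the number of agents, provided that each has enough examples.

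The closest existence results we know are those of Kühn and Osthus [7]. They show that $l$ graphs with $m_i$ edges have a common cut containing at least $m_i/2-\sqrt{lm_i/2}$ edges of each, and they find it in polynomial time. Our random start uses their second moment argument. Cuts have no linear term, however, and their result on prescribed pairs of classes needs a bound on degrees that excludes stars. Strict examples do have a linear term, and Proposition 3 needs no degree bound.

Bhangale, Kopparty and Sachdeva [3] approximate several constraint satisfaction instances at once by setting aside the variables of high degree, an idea that we also use. They enumerate the values of those variables, so their running time is exponential in the number of instances. Hollender, Manurangsi, Meka and Suksompong [5] bound the discrepancy of non-additive functions in terms of the effect of a single element. In our setting a single alternative can affect all of an agent's examples.

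Proposition 2 adapts the partial coloring method of Beck [1] and Spencer [11], and Proposition 7 adapts the rounding of Beck and Fiala [2]. Vafa and Vaikuntanathan [12] showed that finding small integer vectors close to the kernel of a wide random matrix is as hard as worst-case lattice problems. They also describe a route through the short integer solution problem, which is the one taken in Proposition 8. The new step here is Proposition 5, which forces an arbitrary fair preorder to encode such a vector, with parameters that match the exponent of Proposition 7.

## 7 CONCLUSION

When agents may report indifference, one third of each agent's examples is the most that can be promised. The promise can be nearly kept once the number of examples per agent is much larger than the square of the number of agents, and two formulas suffice. Up to factors polynomial in $l$ and logarithmic in $m$, and for $l$ above a constant, the best possible deficit is $m^{-1/2}$. Under the lattice assumption, the best that polynomial time can guarantee when $l$ is part of the input is $m^{-1/3}$, in the sense that the exponent cannot be raised.

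Several questions remain open. For $m>l^3$, our bounds on $\Delta(l,m)$ differ by a factor of up to $O(\sqrt l\log^2(lm))$. The hardness result needs a growing number of agents, and all of our negative results use example sets of unequal sizes. Finally, our formulas may be as long as the input, and our guarantees concern only the reported examples. It would be useful to know what can be promised by RPFs of a fixed small type, and on comparisons that the agents have not reported.
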